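# Polynomial-time merging of rule programs satisfying the nine IC postulates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chacón and Pino Pérez gave a polynomial merging operator for forward chaining programs that satisfies four of their nine versions of the Konieczny–Pino Pérez (IC) postulates. We show that no operator can add a fifth to these four. We then let the output be a program, and take entailment between programs to be inclusion of models. In this reading we construct two polynomial-time operators satisfying all nine postulates. The literals derived by one of them also satisfy the four original postulates. The other applies, in polynomial time and without leaving the fragment, to Horn, dual Horn, Krom and affine formulas. We obtain a similar result for the eight arbitration postulates, with disjunctions of programs as outputs. Finally, we prove that the nine postulates, together with independence from irrelevant literals, make inference NP-hard under Turing reductions.

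## 1 Introduction

A merging operator builds one consistent body of beliefs from several sources that may disagree. Its rationality is usually judged by the nine postulates of Konieczny and Pino Pérez [11] or, for two sources without constraints, by the eight arbitration postulates of Liberatore and Schaerf [12]. The usual operators satisfying them are intractable [10]. Even revision by Hamming distance remains so on Horn formulas [6].

Building on [1], Chacón and Pino Pérez [2] studied operators on sets of rules interpreted by forward chaining. Their polynomial arbitration operator satisfies six of eight adapted postulates, and their polynomial merging operator $\Delta^{rk}$ satisfies four of nine. They regard the missing postulates as the price of tractability.

The closest later work concerns fragments of propositional logic. Creignou et al. [3] refine the standard distance-based operators so that the output is Horn or Krom, and find that IC6 and IC8 are lost. Haret, Rümmele and Woltran [8], following work on Horn revision [4], construct Horn merging operators that satisfy all the postulates. To our knowledge, no such operator was known to be computable in polynomial time.

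We construct polynomial ones. We use the GMax aggregation of [11], and we take from [8] the idea of designing a distance whose ties do not lead out of the fragment. The new point is to choose distances for which the optimum can also be found efficiently. The results are as follows.

- In the reading of [2], which compares programs only by the literals they derive, the missing postulates cannot be added at any computational cost.
- When programs are compared by their models, all nine merging postulates can be met in polynomial time with a program as output, while keeping the four postulates proved in [2] (Theorem 2).
- A single operator satisfying the nine postulates preserves every class of formulas that contains the literals and is closed under conjunction and renaming. It is polynomial whenever satisfiability in the class is (Corollary 1).
- If the output must also be independent of literals on which no input depends, then every operator satisfying the nine postulates is NP-hard under Turing reductions. With four or more atoms, its output is not always a program (Theorem 3).

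Section 2 introduces the models of programs and the main distance. Section 3 treats arbitration and Section 4 treats merging. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Let $V$ be a finite nonempty set of atoms and $\mathit{Lit}$ its set of literals. In complexity statements, an ordered list of $V$ is part of the input. The opposite of a literal $l$ is $\bar l$.

A *program* is a finite set of rules $L\to l$, with $L\subseteq \mathit{Lit}$ and $l\in \mathit{Lit}$. Rules with empty body are *facts*. The set $C(P)$ consists of the literals obtained from $P$ by Modus Ponens, unless two opposite literals are obtained. In that case $P$ is *inconsistent* and $C(P)=\mathit{Lit}$. As in [2], $P\vdash Q$ means $C(Q)\subseteq C(P)$.

A *world* is a set of literals without an opposite pair, and $W$ is the set of worlds. The set $[P]$ of *models* of $P$ consists of the worlds closed under its rules. Thus $[P\cup Q]=[P]\cap[Q]$. A program is consistent exactly when it has a model, and then $C(P)$ is its least model.

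Write $P\models Q$ for $[P]\subseteq[Q]$, and $P\equiv Q$ for $[P]=[Q]$. For nonempty $L$, the notation $L\to\bot$ abbreviates $L\to\bar l$ for some $l\in L$. The models of this rule are the worlds not containing $L$. A set of worlds is *definable* if it has the form $[P]$.

The next lemma is standard. Part (a) identifies $\models$ with uniform containment [14]. A similar passage to models is used for merging answer set programs in [5].

**Lemma 1.**

(a) $P\models Q$ if and only if $P\cup L\vdash Q\cup L$ for every set $L$ of facts.

(b) A set of worlds is definable if and only if it is closed under binary intersection.

*Proof.* (a) If $P\models Q$, then $[P\cup L]\subseteq[Q\cup L]$, which gives $P\cup L\vdash Q\cup L$. Conversely, for $I\in[P]$ we have $C(Q\cup I)\subseteq C(P\cup I)=I$, so $I\in[Q]$.

(b) Models are closed under intersection. Conversely, let $X$ be closed. For a world $L$, let $L^*$ be the intersection of the members of $X$ containing $L$, or $\mathit{Lit}$ if there are none. The rules $L\to l$, for $L\in W$ and $l\in L^*$, define $X$. ∎

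List the $N=2|V|$ literals and identify worlds with words in $\{0,1\}^N$. A program then becomes a Horn formula in $N$ variables, consisting of its rules and of clauses forbidding opposite pairs.

More generally, a *fragment* is a class of propositional formulas that contains all literals and is closed under conjunction and injective renaming of variables. We identify a formula with its set of models in $\{0,1\}^N$.

A *distance* is a symmetric function into $\mathbb N$ that vanishes exactly on the diagonal. The distance from a word to a nonempty set is the least distance to one of its members.

**Definition 1.** Let $x\ne y$ be words whose first difference is at position $p$. Their *digits* are

$$
w_i=\begin{cases}
x_i&\text{if }x_i=y_i,\\
2&\text{if }x_i\ne y_i\text{ and }x_i=x_p,\\
3&\text{if }x_i\ne y_i\text{ and }x_i\ne x_p.
\end{cases}
$$

Put $d(x,x)=0$ and

$$d(x,y)=(N+1-p)\,4^N+\sum_{i=1}^N w_i\,4^{N-i}.$$

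The digits are symmetric in $x$ and $y$, so $d$ is a distance. A later first difference gives a smaller distance. For equal $p$, the digits are compared lexicographically.

Say that $z$ is *between* $x$ and $y$ if it agrees with them wherever they agree.

**Lemma 2.**

(a) A positive value $d(x,y)$ determines the pair $\{x,y\}$.

(b) If $z\ne x$ is between $x$ and $y$, then $d(z,y)<d(x,y)$.

(c) $d(x\wedge u,y\wedge u)\le d(x,y)$, where $\wedge$ is taken bitwise.

(d) A nonempty set $K$ has a unique member $g_K(x)$ nearest to $x$. It is built from left to right: at position $i$, append $x_i$ if this gives a prefix of a member of $K$, and append $1-x_i$ otherwise.

*Proof.* (a) The value determines $p$ and the digits. Together with $x_p$, these determine $x$ and $y$. Changing $x_p$ exchanges the two words.

(b) If $z_p=y_p$, the first difference moves to the right or disappears. Otherwise $p$ and the bit at $p$ are unchanged. The digits at positions with $z_i\ne x_i$ then drop from $\{2,3\}$ to $\{0,1\}$, and the others stay the same.

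(c) Assume $x\neq y$. If $u_p=0$, the first difference moves to the right or disappears. If $u_p=1$, each digit stays the same or becomes $0$.

(d) Let $y$ be the word constructed, and let $y'\in K$ first differ from it at $i$. Both bits were available at $i$, so $y_i=x_i\ne y'_i$. If $y$ agrees with $x$ before $i$, it shares a longer prefix with $x$ than $y'$ does. Otherwise the pairs $(x,y)$ and $(x,y')$ have the same first difference and the same first $i-1$ digits, and the $i$-th digit is smaller for $y$. ∎

Consider satisfiable formulas without a common model. Their *stem* is the lexicographically least among the longest words that begin a model of each formula. Its length is less than $N$.

**Lemma 3.** For formulas of a fragment, the stem can be found with $O(N)$ satisfiability tests of polynomial size in that fragment.

*Proof.* In each formula, replace the variables after position $q$ by private copies. The conjunction is satisfiable exactly when there is a common prefix of length $q$. Find the largest such $q$. Then fix the first $q$ bits in turn by adding literals, choosing $0$ whenever possible. ∎

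## 3 Arbitration of programs

A *flock* $\mathcal A$ is a finite nonempty list of programs [1, 2]. Its models are the models of its members, and $C(\mathcal A)$ is the intersection of their consequences. Concatenation of flocks, written $\vee$, gives the union of their sets of models. Taking all pairwise unions of members, written $\wedge$, gives the intersection. The postulates of [12] are:

- **(LS1)** $\mathcal A\diamond\mathcal B\equiv\mathcal B\diamond\mathcal A$.
- **(LS2)** $\mathcal A\wedge\mathcal B\models\mathcal A\diamond\mathcal B$.
- **(LS3)** If $\mathcal A\wedge\mathcal B$ is consistent, then $\mathcal A\diamond\mathcal B\models\mathcal A\wedge\mathcal B$.
- **(LS4)** $\mathcal A\diamond\mathcal B$ is inconsistent exactly when both arguments are.
- **(LS5)** Equivalent arguments give equivalent results.
- **(LS6)** $\mathcal A\diamond(\mathcal B_1\vee\mathcal B_2)$ is equivalent to $\mathcal A\diamond\mathcal B_1$, to $\mathcal A\diamond\mathcal B_2$, or to their disjunction.
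- **(LS7)** $\mathcal A\diamond\mathcal B\models\mathcal A\vee\mathcal B$.
- **(LS8)** If $\mathcal A$ is consistent, so is $\mathcal A\wedge(\mathcal A\diamond\mathcal B)$.

The postulates SA1–SA8 of [2] are these conditions for an operator from pairs of programs to sets of literals. There, entailment and equivalence refer to $\vdash$, conjunction is union, and the disjunction of $P$ and $Q$ is $C(P)\cap C(Q)$.

Flocks are needed for LS1–LS8. For the arguments $\{a\}$ and $\{\neg a\}$, LS1 and LS8 require a model of each in the result, while LS7 excludes the intersection of these models.

**Definition 2.** If one argument is inconsistent, put $\mathcal A\diamond\mathcal B=\mathcal A\vee\mathcal B$. Otherwise, the models of $\mathcal A\diamond\mathcal B$ are the members of the pairs $(x,y)\in[\mathcal A]\times[\mathcal B]$ that minimize $d(x,y)$.

This is the closest-pair construction of [12], applied to $d$.

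**Theorem 1.**

(a) The operator $\diamond$ satisfies LS1–LS8, and a flock representing its result is computable in polynomial time.

(b) The operator $(P,Q)\mapsto C(P\diamond Q)$ satisfies SA1–SA4, SA7 and SA8.

(c) With at least three atoms, no operator satisfying SA2 and SA3 satisfies SA5 or SA6.

*Proof.* (a) LS1, LS4, LS5, LS7 and LS8 follow directly from the definition. LS2 and LS3 hold because $d$ vanishes exactly on the diagonal.

For LS6, the third alternative holds if $\mathcal A$ is inconsistent, and an inconsistent $\mathcal B_i$ can be omitted. In the remaining case, compare the least distances from $\mathcal A$ to $\mathcal B_1$ and to $\mathcal B_2$. A strict inequality gives one of the first two alternatives, and equality gives the third.

For the computation, treat each pair $P,Q$ of consistent members of the two flocks, and keep the results at least distance. If $P\cup Q$ is consistent, it is the result for this pair, at distance zero. Otherwise the closest pair of models begins with the stem. Each program allows exactly one next bit, and these two bits differ. Extend the two prefixes together, always choosing the allowed pair of bits with the least digit. This takes $O(N)$ Horn satisfiability tests. Finally, a single world $I$ is defined by $I\cup\{l\to\bot:l\notin I\}$.

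(b) The set $C(\mathcal A)$ is the intersection of the models of $\mathcal A$, or $\mathit{Lit}$ if there are none. Hence SA1–SA4 and SA7 follow from the corresponding LS postulates. If $P$ is consistent, LS8 gives a model of $P$ containing $C(P\diamond Q)$, which proves SA8.

(c) The counterexamples of [2] use only SA2 and SA3, and can be shortened as follows. The programs $\{a\to b\}$ and $\{a\to c\}$ have the same consequences but give different results against $\{a\}$. So SA5 fails. For SA6, take $P=\{a\to b\}$, $Q_1=\{a\}$ and $Q_2=\{b\}$. The left side is empty, while all three alternatives contain $b$. ∎

## 4 Merging programs under constraints

A *profile* $\Phi$ is a finite nonempty multiset of programs, called *sources*. Multiset union is written $\sqcup$. An operator assigns a program $\Delta_P(\Phi)$ to each profile $\Phi$ and constraint program $P$. The postulates of [11] are:

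- **(IC0)** $\Delta_P(\Phi)\models P$.
- **(IC1)** If $P$ is consistent, so is $\Delta_P(\Phi)$.
- **(IC2)** If $P\cup\bigcup\Phi$ is consistent, it is equivalent to $\Delta_P(\Phi)$.
- **(IC3)** Replacing the constraint and the sources by equivalent programs gives an equivalent result.
- **(IC4)** If $P_1,P_2$ are consistent and both entail $P$, then $\Delta_P(P_1,P_2)$ is consistent with both or with neither.
- **(IC5)** $\Delta_P(\Phi)\cup\Delta_P(\Psi)\models\Delta_P(\Phi\sqcup\Psi)$.
- **(IC6)** If $\Delta_P(\Phi)\cup\Delta_P(\Psi)$ is consistent, the converse of IC5 holds.
- **(IC7)** $\Delta_P(\Phi)\cup Q\models\Delta_{P\cup Q}(\Phi)$.
- **(IC8)** If $\Delta_P(\Phi)\cup Q$ is consistent, the converse of IC7 holds.

For formulas, union is replaced by conjunction. The postulates FP0–FP8 of [2] are the same conditions for operators returning sets of literals, with entailment and equivalence referring to $\vdash$.

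Theorem 2 of [2] states that $\Delta^{rk}$ satisfies FP0, FP1, FP2 and FP4, and fails the other five. These failures do not depend on the operator.

**Proposition 1.** With at least three atoms, every operator satisfying FP1 and FP2 violates each of FP3 and FP5–FP8.

*Proof.* For FP3, FP5 and FP7, the examples of [2] use only FP2.

(FP3) Under $\{a\}$, the sources $\{a\to b\}$ and $\{a\to c\}$ give different results.

(FP5) Under $\{a\}$, the sources $\{a\to b\}$ and $\{b\to c\}$ yield $c$ together but not separately.

(FP7) For the source $\{a\to b\}$, with $P=\{c\}$ and $Q=\{a\}$, only the right side yields $b$.

(FP6) Under $\{a\}$, take $P_1=\{a\to b\}$, $P_2=\{b\to c\}$ and $P_3=\{b\to\neg c\}$. Merging $P_1,P_2$ gives $\{a,b,c\}$, and $P_3$ alone gives $\{a\}$. So FP6 makes the merge of all three yield $c$. By symmetry it yields $\neg c$, contrary to FP1.

(FP8) Take the source $\{a\to c;\ b\to\neg c\}$ of [2]. It gives $\{a,c\}$ under $\{a\}$ and $\{b,\neg c\}$ under $\{b\}$. Two applications of FP8 give both $c$ and $\neg c$ under $\{a,b\}$, contrary to FP1. ∎

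**Definition 3 (GMax [11]).** Let $\delta$ be a distance. Discard the inconsistent sources. The *list* of a world consists of its distances to the sets of models of the remaining sources, in decreasing order. A model of $P$ is *optimal* if its list is lexicographically least among the models of $P$. The operator $\Delta^\delta$ selects the optimal models.

We write $F(x)$ for the first entry of the list of $x$. We use the distance $d$ and the post-office distance

$$e(I,J)=|I|+|J|\quad(I\ne J),\qquad e(I,I)=0.$$

We also consider two properties of the literals in the result. The first is a restricted form of unanimity; see [7] for stronger forms.

- **(Un)** If all sources are consistent and derive $l$, and the atom of $l$ does not occur in $P$, then $l\in C(\Delta_P(\Phi))$.
- **(Sup)** If $P$ is consistent, every literal of $C(\Delta_P(\Phi))$ is derivable from $P\cup\bigcup\Phi$ by Modus Ponens alone.

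**Theorem 2.** The operators $\Delta^d$ and $\Delta^e$ satisfy IC0–IC8. For each of them, the result is defined by a program computable in polynomial time. Moreover:

(a) $\Delta^d$ satisfies Un and Sup.

(b) The operator $C\circ\Delta^e$ satisfies FP0, FP1, FP2 and FP4.

(c) With at least two atoms, if $\Delta$ satisfies IC0–IC8 and Un, then $C\circ\Delta$ violates FP4.

Thus $\Delta^e$ keeps every postulate proved for $\Delta^{rk}$. Part (c) shows that no single operator can also offer the guarantees of $\Delta^d$.

We need three lemmas. The first is due to [11], and we include its short proof.

**Lemma 4.** For every distance $\delta$, the selection of optimal models satisfies IC0–IC8.

*Proof.* We minimize a total preorder that depends only on the models of the sources. This gives IC0, IC1, IC3, IC7 and IC8. A list is zero exactly at the common models of the sources, which gives IC2.

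(IC4) Suppose that $x\in[P_1]$ is optimal, and let $y\in[P_2]$ be nearest to $x$. The list of $x$ is $(\delta(x,y),0)$, and that of $y$ is no larger. Since $y\in[P]$, it is optimal too.

(IC5, IC6) Choose an integer $B$ larger than the total number of sources in the two profiles. Comparing lists is the same as comparing the sums $\sum_j B^{\delta(x,[P_j])}$, and these sums are additive in the profile. If two functions have a common minimizer, their sum is minimized exactly at their common minimizers. ∎

In the next two lemmas the distance is $d$. The constraint $\mu$ and the sources $K_1,\dots,K_m$ are satisfiable formulas with no common model.

**Lemma 5.** There are at most two optimal words. They are exactly the models of $\mu\wedge\tau$, where $\tau$ is the conjunction of the literals true in all optimal words.

*Proof.* All optimal words have the same list, whose first entry $r$ is positive. By Lemma 2(a), exactly one pair has distance $r$, and every optimal word belongs to it. If there is only one optimal word, we are done.

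Suppose that $x\ne y$ are both optimal. Every positive entry of their list is the distance of a pair containing $x$, and also of a pair containing $y$. By Lemma 2(a), this pair is $\{x,y\}$. Hence every source contains $x$ or $y$.

Any other model $z$ of $\mu\wedge\tau$ would be between $x$ and $y$. By Lemma 2(b), both $d(z,x)$ and $d(z,y)$ would be less than $r$. Then $F(z)<r$, contrary to optimality. ∎

**Lemma 6.** If the formulas belong to a fragment, the optimal words can be found in polynomial time with an oracle for satisfiability in that fragment.

*Proof.* Compute the stem $\pi$ of $\mu,K_1,\dots,K_m$, and put $p=|\pi|+1$.

Let $x$ be a model of $\mu$, and let $u$ be its prefix of length $p-1$. If some source has no model beginning with $u$, then $F(x)\ge(N+2-p)4^N$. Otherwise every $g_{K_j}(x)$ begins with $u$, and at least one differs from $x$ at $p$, by maximality of the stem. In that case $F(x)$ has leading term $(N+1-p)4^N$, and its first $p-1$ digits form $u$. Therefore every minimizer of $F$ on $\mu$ begins with $\pi$.

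For $b\in\{0,1\}$, let $X_b$ be the set of models of $\mu$ beginning with $\pi b$. Suppose it is nonempty. Let $J_b$ be the set of indices $j$ such that no model of $K_j$ begins with $\pi b$. This set is nonempty by maximality of the stem. For $x\in X_b$ we have

$$F(x)=\max_{j\in J_b}d\bigl(x,g_{K_j}(x)\bigr),$$

and all the pairs on the right first differ at $p$. For $i\ge p$, two facts follow.

1. *The first $i$ bits of $x$ determine the first $i$ digits of $F(x)$.* By Lemma 2(d), they determine the first $i$ bits of each $g_{K_j}(x)$, with at most $mi$ oracle calls in all. This gives the first $i$ digits of each distance, and we take the largest of these strings.
2. *The first $i$ digits of $F(x)$ determine the first $i$ bits of $x$.* The digits $0,1,2,3$ correspond to the bits $0,1,b,1-b$.

Suppose we have a prefix $v$ shared by all minimizers of $F$ on $X_b$, starting with $v=\pi b$. If only one of $v0,v1$ begins a model of $\mu$, choose it. If both do, compute their digit strings by fact 1. These differ by fact 2, so every minimizer begins with the extension giving the smaller string. After $N-p$ steps we have the unique minimizer on $X_b$.

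Every optimal word minimizes $F$, so it is one of the at most two words just found. Compute their full lists by Lemma 2(d), and keep the better word, or both in case of a tie. ∎

*Proof of Theorem 2.* Lemma 4 gives the postulates. For the computation, discard the inconsistent sources. If $P$ is inconsistent, return $P$. If its union with the remaining sources is consistent, return that union. Assume now that neither case applies.

*Computation of $\Delta^d$.* Horn satisfiability is polynomial, so Lemma 6 finds the optimal worlds $I,J$, possibly equal, in polynomial time. By Lemma 5 they are defined by

$$P\cup(I\cap J)\cup\{l\to\bot:l\notin I\cup J\}.$$

*Computation of $\Delta^e$.* Put $n_j=|C(P_j)|$. The distance from $I$ to $[P_j]$ is $0$ if $I\in[P_j]$, and $|I|+n_j$ otherwise. Let

$$R_t=P\cup\bigcup_{n_j>t}P_j.$$

Suppose that $I$ is optimal, and put $t=\max\{n_j:I\notin[P_j]\}$. Then $I\in[R_t]$, so $I_t=C(R_t)$ is a model of $P$ contained in $I$. Also

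$$F(I_t)\le |I_t|+t\le |I|+t=F(I).$$

Optimality forces $I=I_t$. It therefore suffices to compare the lists of the worlds $C(R_t)$, for those $t$ among the $n_j$ for which $R_t$ is consistent.

These worlds form a chain, so the optimal ones form a chain $M_1\subset\dots\subset M_s$. This chain is defined by the facts $M_1$, the rules $l\to\bot$ for $l\notin M_s$, and the rules $l\to l'$ for $l\in M_i\setminus M_{i-1}$, $l'\in M_i$ and $2\le i\le s$.

(Un) Suppose that an optimal world $I$ omits $l$. The world $I'=(I\setminus\{\bar l\})\cup\{l\}$ is a model of $P$, since $P$ does not mention this atom. It is between $I$ and every model of every source. By Lemma 2(b), all its distances to the sources are smaller than those of $I$, a contradiction.

(Sup) Let $D$ be the set of literals derivable from $P\cup\bigcup\Phi$ by Modus Ponens. Intersecting a model of $P$, or of a source, with $D$ gives a model of the same program. By Lemma 2(c), if $I$ is optimal then so is $I\cap D$. Hence $C(\Delta^d_P(\Phi))\subseteq D$. This proves (a).

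(FP0–FP2) For $C\circ\Delta^e$, these follow from IC0–IC2.

(FP4) Let $P_1,P_2$ be consistent, with $M=C(P)\subseteq C(P_1)\cap C(P_2)$. If $P\cup P_1\cup P_2$ is consistent, its least model is consistent with both sources. Otherwise we claim that $M$ is optimal.

Let $I\ne M$ be optimal, so that $|I|>|M|$. If $I$ violated both sources, we would have $F(I)>F(M)$. We may thus assume $I\in[P_1]\setminus[P_2]$. Then

$$|I|+n_2=F(I)\le F(M)\le |M|+\max(n_1,n_2).$$

Since $|I|>|M|$, the maximum is $n_1$. Since $|I|\ge n_1$ and $n_2\ge|M|$, both of these inequalities are equalities. Thus $M=C(P_2)$, and the list of $M$ is at most $(|M|+n_1,0)$, which is the list of $I$. This proves the claim.

As $M$ is the least model of $P$, the consequences of the result are exactly $M$. They are consistent with both sources. This proves (b).

(c) Let $P_1$ and $P_2$ have the single models $I=\{z\}$ and $J=\{z,a\}$. Put

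$$P=\{l\to\bot:l\notin\{z,\neg z,a\}\}.$$

By IC0 and Un, the models of $\Delta_P(P_1,P_2)$ are among $I$ and $J$. By IC1 and IC4, both occur. Choose $Q$ with $[Q]=\{\varnothing,J\}$. By IC7 and IC8, the only model of $\Delta_{P\cup Q}(P_1,P_2)$ is $J$.

Now $C(P\cup Q)=\varnothing$, so the hypotheses of FP4 hold. But $J\cup P_2$ is consistent and $J\cup P_1$ is not. ∎

**Example 1.** Take $P_1=\{a;\ b;\ b\to c\}$, $P_2=\{a;\ c;\ c\to b\}$ and $P=\{\neg a\}$. The operator $\Delta^{rk}$ discards both sources and returns $\{\neg a\}$. By IC0, IC1, Un and Sup, the result of $\Delta^d$ has consequences $\{\neg a,b,c\}$, whatever the order of the literals.

Lemmas 4–6 are not specific to programs. By *inference* we mean deciding, from a profile, a constraint and a literal, whether the literal holds in all models of the result.

**Corollary 1.** On propositional formulas, $\Delta^d$ satisfies IC0–IC8 and preserves every fragment. Its result is computable in polynomial time with an oracle for satisfiability in the fragment.

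Consequently, a fragment admits an operator satisfying IC0–IC8 with polynomial-time inference if and only if its satisfiability problem is polynomial. This includes the Horn, dual Horn, Krom and affine fragments.

*Proof.* After discarding unsatisfiable sources, the result is $\mu$, or $\mu\wedge\bigwedge_jK_j$, or the formula $\mu\wedge\tau$ of Lemma 5. Each belongs to the fragment, and Lemma 6 computes $\tau$. Inference takes one further satisfiability test. Conversely, by IC0 and IC1, a constraint is unsatisfiable exactly when the result entails both a variable and its negation. ∎

## 5 Merging with independence

In case of conflict, both operators of Theorem 2 may exclude literals that no input mentions. We now show that some such dependence is unavoidable.

In this section an operator may return an arbitrary set of worlds, and the postulates are read in terms of inclusion and intersection of such sets. The arguments apply equally to Horn formulas, with $W=2^V$.

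A set $X\subseteq W$ *depends only on* a set $S$ of literals if $I\cap S$ determines whether $I\in X$.

- **(Ind)** If the sets of models of the constraint and of all sources depend only on $S$, so does the result.

This condition is compatible with IC0–IC8. For example, it holds for the operator that maximizes the number of satisfied sources, which is GMax for the distance with values $0$ and $1$. Related independence conditions are studied in [13].

**Theorem 3.** Let $\Delta$ be an operator on programs, or on Horn formulas, that satisfies IC0–IC8 and Ind over every finite vocabulary.

(a) Over each vocabulary with at least four atoms, some result is not closed under intersection. It is therefore not definable by a program or a Horn formula.

(b) Inference for $\Delta$ is NP-hard under polynomial-time Turing reductions.

We do not assume that $\Delta$ comes from a distance or from preorders, or that it treats atoms symmetrically.

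By IC3, we may write $\Delta_X$ for a definable set $X$. Postulates IC5–IC8 give two rules.

- **(R)** If $X'\subseteq X$ is definable and meets $\Delta_X(\Phi)$, then $\Delta_{X'}(\Phi)=\Delta_X(\Phi)\cap X'$.
- **(S)** If $\Delta_X(\Phi)$ meets $\Delta_X(\Psi)$, their intersection is $\Delta_X(\Phi\sqcup\Psi)$.

Call $\Phi$ *flat* on a nonempty definable set $X$ if $\Delta_X(\Phi)=X$. It is then flat on every nonempty definable subset of $X$. Also $\Delta_X(\Phi\sqcup\Psi)=\Delta_X(\Psi)$ for every $\Psi$, so flat profiles can be added or cancelled. By IC2, a consistent source is flat on its own models.

For an atom $z$, let $Z=\{z\}$ and $\bar Z=\{z\to\bot\}$. By IC1, IC4 and Ind, the profile $\{Z,\bar Z\}$ is flat on $W$. By IC0, IC1 and Ind, the source $Z$ is flat on $[\bar Z]$.

For another atom $y$, define $Y$ and $\bar Y$ likewise, and let $K=\{z\to y\}$. Write $z\triangleright y$ if $\{K,Z\}$ is flat on $[\bar Y]$. Informally, violating $z\to y$ then costs exactly as much as violating $z$.

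**Lemma 7.** For distinct atoms $z,y$, at least one of $z\triangleright y$ and $y\triangleright z$ holds. Moreover, $z\triangleright y$ holds exactly when $\Delta_{[\bar Y]}(K,Z)$ does not entail $z$.

*Proof.* Let $O,A,B,T$ be the sets of worlds whose intersections with $\{z,y\}$ are $\varnothing,\{z\},\{y\},\{z,y\}$, respectively. We write unions of these cells by juxtaposition, so $[K]=OBT$. All constraints below are closed under intersection, and by Ind all results are unions of cells.

Let $E$ be a source with $[E]=A$, and put $M=\Delta_{OBT}(E)$. By IC1 and IC4, $\Delta_W(E,K)$ meets both $A$ and $OBT$. Since $K$ is flat on $OBT$, rule (R) gives

$$\Delta_W(E,K)=A\cup M.\tag{1}$$

Similarly, $\Delta_{OAB}(E,\bar Z)$ contains $A$ and meets $OB$.

Put $X=\Delta_{OAB}(K,Z)$. Both $K$ and $Z$ are flat on $OB$, so $X$ either contains $OB$ or equals $A$. In both cases it meets $\Delta_{OAB}(E,\bar Z)$. Apply (S), cancel $\{Z,\bar Z\}$, and use (1):

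$$X\cap\Delta_{OAB}(E,\bar Z)=\Delta_{OAB}(E,K)=A\cup(M\cap OB).$$

Hence either $X=OAB$, or else $X=A$ and $M=T$. In the first case $z\triangleright y$. In the second, $\Delta_{OA}(K,Z)=A$. Since $[\bar Y]=OA$, this proves the last assertion of the lemma.

Suppose that $z\triangleright y$ fails, so $M=T$. We show that

$$\Delta_{OT}(Z,\bar Y)=T.\tag{2}$$

We have $\Delta_{OT}(E)=T$ by (R), and $\Delta_{OT}(Y)=T$ by IC2. So $\Delta_{OT}(E,Y)=T$, and by (R) the result $\Delta_W(E,Y)$ omits $O$. By IC1 and IC4, it meets both $A$ and $BT$. Its intersection with $BT$ is $\Delta_{BT}(E)=T$. Thus $\Delta_W(E,Y)=AT$.

By this and (1), the profiles $\{E,Y\}$ and $\{E,K\}$ are flat on $AT$, as is $\{Y,\bar Y\}$. Therefore

$$\Delta_{AT}(K,\bar Y)=\Delta_{AT}(E,Y,K,\bar Y)=AT.$$

Since $Z$ is flat on $AT$, so is $\Psi=\{K,Z,\bar Y\}$. Since $\bar Y$ is flat on $OA$, we also have $\Delta_{OA}(\Psi)=A$. By (R), $\Delta_{OAT}(\Psi)$ omits $O$ and hence equals $AT$. So $\Delta_{OT}(\Psi)=T$. Cancelling $K$, which is flat on $OT$, proves (2).

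If $y\triangleright z$ failed too, the same argument would give $\Delta_{OT}(Y,\bar Z)=T$. By (S), we would get $\Delta_{OT}(Z,\bar Z,Y,\bar Y)=T$. But this profile is flat, a contradiction. ∎

*Proof of Theorem 3.* Let $G$ be a graph on $\{1,\dots,k\}$, and let $1\le t\le k+1$. Among $2k$ atoms, Lemma 7 gives at least $k(2k-1)$ related ordered pairs. Hence there are distinct atoms $z,y_1,\dots,y_k$ with $z\triangleright y_i$ for all $i$. They can be found with $O(k^2)$ inference queries.

Let $\Phi$ consist of the sources $K_i=\{z\to y_i\}$ and $t$ copies of $Z$. Put

$$P=\{y_i\to z:1\le i\le k\}\cup\{y_i,y_j\to\bot:ij\text{ is an edge of }G\}.$$

Group the models of $P$ by their intersections with $\{z,y_1,\dots,y_k\}$. There is a cell $O$ for the empty intersection. For each independent set $U$ of $G$, there is a cell $X_U$ for $\{z\}\cup\{y_i:i\in U\}$. By Ind, $\Delta_P(\Phi)$ is a union of these cells.

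Fix $U$ and put $s=k-|U|$. On the definable set $O\cup X_U$, the source $K_i$ is flat for $i\in U$, and the profile $\{K_i,Z\}$ is flat for $i\notin U$. Add $s$ copies of $\{Z,\bar Z\}$ to $\Phi$, and cancel these flat sources and profiles. What remains is $t$ copies of $Z$ and $s$ copies of $\bar Z$. Flatness of $\{Z,\bar Z\}$ and IC2 now give

$$
\Delta_{O\cup X_U}(\Phi)=
\begin{cases}
X_U&\text{if }s<t,\\
O\cup X_U&\text{if }s=t,\\
O&\text{if }s>t.
\end{cases}\tag{3}
$$

If some $U$ has $s<t$, then (R) excludes $O$ from $\Delta_P(\Phi)$. If none does, $O$ is included: the result is nonempty, and if it contains some $X_U$ then it contains $O$, by (R) and (3).

Thus the result entails $z$ exactly when $G$ has a vertex cover of size less than $t$. This problem is NP-complete [9], which proves (b).

For (a), let $G$ be a single edge, with $k=2$ and $t=1$. The result contains $O$. By (R) and (3), it contains the worlds $\{z,y_1\}$ and $\{z,y_2\}$, but not their intersection $\{z\}$. ∎

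## 6 Concluding remarks

The postulates missing in [2] are excluded by the way programs are compared there, independently of complexity. When programs are compared by their models, all the merging postulates can be satisfied in polynomial time. So can all the arbitration postulates, provided flocks are allowed.

The operators have limitations. The operator $\Delta^d$ depends on an order of the literals and keeps at most two models when there is a conflict. The operator $\Delta^e$ needs no order, but can discard a literal derived by every source. Neither satisfies Ind. Theorem 2(c) shows that the loss of unanimity is forced if FP4 is kept, and Theorem 3 shows that the loss of Ind is forced if the output is to be a program. It remains to determine which weaker forms of independence are compatible with the nine postulates and polynomial time.
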